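# PULLING THE WEIGHTED CENTER WITHOUT REGULARITY: THE EXACT WORST CASE AND THE EXACT RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao appended the constraint $l_0\le c^Tx\le u_0$ to the linear program $\max\{c^Tx: l\le A^Tx\le u\}$ and proved that, as $u_0\to\infty$, every regular limit point of the Liao–Todd weighted center is optimal. Whether regularity is needed was left open. For programs whose feasible set is bounded and has an interior, we show that the center converges to a specified optimal solution, and we determine its worst possible error at every finite $u_0$. Let $z^*$ be the optimal value and $W=\sum_i(u_i-l_i)$. If $l_0<z^*\le(l_0+u_0)/2$, the optimality gap of the center is at most $(z^*-l_0)\,\kappa W/(\kappa W+u_0-l_0)$, where $\kappa$ is an explicit number depending only on $A$ and $c$. For every $A$ and $c\neq 0$ this factor is the best possible. We also find the leading term of the error for each individual program, degenerate or not. As a consequence, a sliding objective algorithm converges linearly from its first major iteration, even with inexact centers of bounded imbalance. With exact centers we obtain its exact asymptotic ratio.

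**Key words.** weighted center, degeneracy, circuits, rate of convergence, linear programming.

## 1 Introduction

Our subject is the linear program

$$\begin{aligned}&\max c^Tx\\ &l\le A^Tx\le u.\end{aligned}\qquad\text{(LP)}$$

Here $m\ge n\ge2$, the $n\times m$ matrix $A$ has rank $n$ and nonzero columns $a_1,\dots,a_m$, and $c\ne0$. Throughout, the feasible set $P$ has a nonempty interior. We write $z^*$ for the optimal value, $X^*$ for the optimal set, and

$$r:=\tfrac12(l+u),\qquad h:=\tfrac12(u-l),\qquad W:=\sum_{i=1}^m(u_i-l_i).$$

For weights $d>0$ and $D=\mathrm{diag}(d)$, Liao and Todd [10] consider

$$x_c(d):=(ADA^T)^{-1}ADr,\qquad f(d):=x_c(d)^TADA^Tx_c(d)-l^TDu.$$

Their second weighted center of $P$ is $x_P:=x_c(d^*)$, where $d^*$ minimizes $F(d):=f(d)+\sum_i1/d_i$. To solve (LP) they apply the same construction to the system

$$l\le A^Tx\le u,\qquad l_0\le c^Tx\le u_0.\qquad\text{(FP)}$$

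The new constraint has index $0$, so that $a_0=c$ and $r_0=(l_0+u_0)/2$. We denote the feasible set of (FP) by $P_F$ and its weighted center by $x_c$, and we put

$$w:=u_0-l_0,\qquad G:=z^*-l_0.$$

The sliding objective algorithm of [10] repeatedly replaces $l_0$ by $c^Tx_c$, and it was seen to need fewer such updates when $u_0$ is large. Liao [9, Theorem 2.3] gave the following explanation. If $l_0<\min_Pc^Tx$ and $u_0\to\infty$, then every limit point of $x_c$ lies on the boundary of $P$. Such a point is optimal provided that it is *regular*, meaning that its active columns are linearly independent. That paper gives no rate, and it ends by asking whether regularity can be dropped.

We drop regularity and find the exact speed of the pull. Our main result, Theorem 2.5, shows that for $0<G\le w/2$,

$$\delta\,\|A^T(x^*-x_c)\|_1\ \le\ z^*-c^Tx_c\ \le\ \frac{\kappa W}{\kappa W+w}\,G.\tag{1}$$

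Here $x^*$ is an optimal solution that does not depend on $l_0$ or $u_0$, and the positive numbers $\delta,\kappa$ depend only on $A$ and $c$. The vectors $l$ and $u$ enter the factor only through $W$, so the estimate does not deteriorate at or near degeneracy. Both inequalities are sharp for every pair $(A,c)$. The theorem also gives the exact supremum of the gap for prescribed $A,c,W,w,G$.

The closest earlier work concerns barrier trajectories, because $x_c$ lies on the trajectory of a square-root barrier (Lemma 2.1). Once this is noticed, convergence alone follows by standard arguments; see Auslender, Cominetti and Haddou [1] and Iusem, Svaiter and da Cruz Neto [8]. Dual limits and asymptotic orders of convergence are also known for related barriers, including power barriers; see [1, 2, 3] and [12, Remark 3.4].

Explicit error bounds are more recent. Weed [14] bounds the error of the entropic penalty through the gap between the two best vertex values. Morikuni, Sakakibara and Takatsu [11] extend this to a class of Bregman penalties for transport problems, which excludes the square root. Müller, Çaycı and Montúfar [12] replace Weed's gap by the least slope of the objective along the edges leaving the solution, and our $\delta$ is the analogous quantity for circuits. These fast rates hold only beyond a threshold for the penalty parameter, and the threshold can grow without bound as the right-hand side approaches a degenerate one. Our main contribution is a bound that needs no such threshold and is exact for every $(A,c)$ (Lemmas 2.3 and 2.4).

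Section 2 proves the main result and then finds the leading term of the error for a fixed program. Section 3 applies these results to a sliding objective algorithm. Section 4 discusses the choice of $u_0$ and solves a degenerate example in closed form.

## 2 The pulling technique without regularity

For $i=0,\dots,m$, with $h_0=w/2$, let

$$\tau_i(x):=\frac{a_i^Tx-r_i}{h_i},\qquad s_i(x):=(a_i^Tx-l_i)(u_i-a_i^Tx)=h_i^2\,(1-\tau_i(x)^2).$$

We use the two functions

$$\rho(\tau):=\frac{\tau}{\sqrt{1-\tau^2}},\qquad \omega(s):=1-\frac{s}{\sqrt{1+s^2}}.$$

The first is an odd increasing bijection from $(-1,1)$ to $R$. The second is a decreasing bijection from $R$ to $(0,2)$. They are related by

$$\rho(1-p)=s\iff p=\omega(s).\tag{2}$$

Since $A$ has rank $n$, the function $\Phi(x):=\sum_{i=1}^m\sqrt{s_i(x)}$ is strictly concave on the compact set $P$. For real $\lambda$ we may therefore define

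$$x^*:=\arg\max_{X^*}\Phi,\qquad x(\lambda):=\arg\max_{x\in P}\{\lambda c^Tx+\Phi(x)\},\qquad g(\lambda):=z^*-c^Tx(\lambda).$$

Uniqueness and compactness make $x(\lambda)$ continuous. Adding the optimality inequalities for two values of $\lambda$ shows that $g$ is nonincreasing.

Suppose that $x,\bar x\in P$ and $s_j(x)=0<s_j(\bar x)$. On moving from $x$ to $x+t(\bar x-x)$, the term $\sqrt{s_j}$ gains at least $\sqrt{t\,s_j(\bar x)}$, while by concavity each other term loses at most a constant times $t$. This has two consequences. First, a constraint is active at $x^*$ only if it is active on all of $X^*$. Second, $x(\lambda)$ is interior, and so it is the unique point of $\mathrm{int}(P)$ satisfying

$$\sum_{i=1}^m\rho(\tau_i(x))\,a_i=\lambda c.\tag{3}$$

The first lemma places the weighted center on this trajectory. The formula for the weights is the optimality condition already used in [9].

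**Lemma 2.1** *We have $x_P=x(0)$. If $w>0$, then $\mathrm{int}(P_F)\ne\emptyset$ if and only if the equation*

$$g(\lambda)+\frac w2\,\omega(\lambda)=G\tag{4}$$

*has a real root. In that case the root is unique, $x_c=x(\lambda)$, the optimal weights are $d_i=s_i(x_c)^{-1/2}$, and $\lambda=-\rho(\tau_0(x_c))$. Moreover, $\lambda\ge0$ if and only if $c^Tx_P\le r_0$.*

**Proof.** Suppose that $\mathrm{int}(P_F)\ne\emptyset$, and let $x_c(d),f,F$ refer to (FP). Expanding the concave quadratic $\sum_{i=0}^md_is_i(x)$ shows that its maximizer over $R^n$ is $x_c(d)$ and its maximum is $f(d)$.

Let $\hat x$ maximize $\sum_{i=0}^m\sqrt{s_i}$ over $P_F$. It is interior, by the argument above. With $\hat d_i:=s_i(\hat x)^{-1/2}$, stationarity gives $\sum_i\hat d_i\nabla s_i(\hat x)=0$, so $x_c(\hat d)=\hat x$. For every $d>0$,

$$F(d)\ge\sum_{i=0}^m\Big(d_is_i(\hat x)+\frac1{d_i}\Big)\ge2\sum_{i=0}^m\sqrt{s_i(\hat x)}=F(\hat d),$$

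and equality forces $d=\hat d$. Hence $x_c=\hat x$. The same argument without the index $0$ gives $x_P=x(0)$.

The stationarity condition at $\hat x$ is (3) with

$$\lambda=-\rho(\tau_0(\hat x))=\rho\big(1-2(c^T\hat x-l_0)/w\big).$$

By (2), this says $c^Tx(\lambda)-l_0=\frac w2\omega(\lambda)$, which is (4). Conversely, if (4) holds, then $x(\lambda)\in\mathrm{int}(P_F)$ because $0<\omega<2$. The remaining assertions hold because the left side of (4) is strictly decreasing, and at $\lambda=0$ the left side minus $G$ equals $r_0-c^Tx_P$. □

Our constants come from the circuits of the constraint matrix; see [4] for a survey of their use in linear programming.

**Definition 1** *A nonzero $v\in R^n$ is a circuit if the support of $A^Tv$ is minimal, under inclusion, among the supports of the vectors $A^Tx$ with $x\ne0$. Its slope is $c^Tv/\|A^Tv\|_1$. Let $\Sigma$ be the set of positive slopes of circuits, and put*

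$$\delta:=\min\Sigma,\qquad\kappa:=\max_{\sigma\in\Sigma}\max\{\sigma,1/\sigma\},\qquad\Psi(\lambda):=\max_{\sigma\in\Sigma}\sigma\,\omega(\sigma\lambda).$$

If $v$ is a circuit and the support of $A^Tx$ is contained in that of $A^Tv$, then $x$ is a multiple of $v$. Otherwise, subtracting a suitable multiple of $v$ from $x$ would give a smaller nonempty support. Thus there are finitely many circuits up to scaling, and $\Sigma$ is finite. It is nonempty because $c\neq0$ and, by the following classical result, the circuits span $R^n$.

**Lemma 2.2** (Rockafellar [13]) *Every nonzero $x\in R^n$ is a finite sum of circuits $v^k$ such that $\sum_k|a_i^Tv^k|=|a_i^Tx|$ for $i=1,\dots,m$. In particular, each nonzero $a_i^Tv^k$ has the sign of $a_i^Tx$.*

The next lemma is the key estimate. Its proof begins with an exchange argument familiar from proximity theorems for separable optimization [7]. We then share the widths $h_i$ among the circuits and compare each circuit with a problem in one variable.

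**Lemma 2.3** *For every real $\lambda$,*

$$\delta\,\|A^T(x^*-x(\lambda))\|_1\le g(\lambda)\le\frac W2\,\Psi(\lambda).$$

**Proof.** Put $x=x(\lambda)$. This point is interior, so $x\neq x^*$. Write $x^*-x=\sum_kv^k$ as in Lemma 2.2, and let $\sigma_k$ be the slope of $v^k$.

We first show that $\sigma_k>0$. For each $i$, the numbers $a_i^T(x+v^k)$ and $a_i^T(x^*-v^k)$ lie between $a_i^Tx$ and $a_i^Tx^*$, and their sum is $a_i^Tx+a_i^Tx^*$. Hence $x+v^k$ and $x^*-v^k$ belong to $P$, and concavity of each term of $\Phi$ gives

$$\Phi(x+v^k)+\Phi(x^*-v^k)\ge\Phi(x)+\Phi(x^*).\tag{5}$$

Feasibility of $x^*-v^k$ implies $c^Tv^k\ge0$. If $c^Tv^k=0$, the definitions of $x(\lambda)$ and $x^*$ give $\Phi(x+v^k)<\Phi(x)$ and $\Phi(x^*-v^k)\le\Phi(x^*)$, contrary to (5). Thus $\sigma_k\in\Sigma$, and

$$g(\lambda)=\sum_k\sigma_k\|A^Tv^k\|_1\ge\delta\sum_k\|A^Tv^k\|_1=\delta\,\|A^T(x^*-x)\|_1.$$

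For the upper bound, let $b=A^T(x^*-x)$ and let $S$ be the support of $b$. For $i\in S$ put $p_i:=|b_i|/h_i$. This lies in $(0,2)$ because $x$ is interior. Feasibility of $x^*$ gives

$$\mathrm{sign}(b_i)\,\tau_i(x)+p_i=\mathrm{sign}(b_i)\,\tau_i(x^*)\le1.$$

As $\rho$ is odd and increasing, it follows that

$$\mathrm{sign}(b_i)\,\rho(\tau_i(x))\le\rho(1-p_i).\tag{6}$$

Assign to the $k$-th circuit the shares $h_i^k:=|a_i^Tv^k|/p_i$, $i\in S$, and let

$$H_k:=\sum_{i\in S}h_i^k,\qquad\bar p_k:=\frac1{H_k}\sum_{i\in S}h_i^kp_i=\frac{\|A^Tv^k\|_1}{H_k}\in(0,2).$$

Since $\sum_kh_i^k=h_i$ for $i\in S$, we have $\sum_kH_k\le W/2$.

The function $\chi(p):=p\,\rho(1-p)=(1-p)\sqrt{p/(2-p)}$ is concave on the whole interval $(0,2)$, because

$$\chi'(p)=\frac{p^2-3p+1}{p^{1/2}(2-p)^{3/2}},\qquad\chi''(p)=-\frac{1+p}{p^{3/2}(2-p)^{5/2}}.\tag{7}$$

Take the inner product of (3) with $v^k$, and apply (6) and then Jensen's inequality:

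$$\lambda c^Tv^k=\sum_{i\in S}\rho(\tau_i(x))\,a_i^Tv^k\le\sum_{i\in S}h_i^k\chi(p_i)\le H_k\,\chi(\bar p_k)=\|A^Tv^k\|_1\,\rho(1-\bar p_k).$$

So $\lambda\sigma_k\le\rho(1-\bar p_k)$, and (2) gives $\bar p_k\le\omega(\sigma_k\lambda)$. Therefore

$$c^Tv^k=\sigma_kH_k\bar p_k\le H_k\Psi(\lambda).$$

Summing over $k$ completes the proof. □

A matching lower bound comes from feasible sets that are thin around one circuit.

**Lemma 2.4** *Fix $A$, $c$, $W>0$ and $\sigma\in\Sigma$. There are bounds $l^\alpha,u^\alpha$, for $0<\alpha<1$, with total width $W$ and with $\mathrm{int}(P^\alpha)\ne\emptyset$, such that for every real $\lambda$, as $\alpha\to0$,*

$$g^\alpha(\lambda)\to\frac W2\,\sigma\,\omega(\sigma\lambda),\qquad\|A^T(x^{*\alpha}-x^\alpha(\lambda))\|_1\to\frac W2\,\omega(\sigma\lambda).$$

*The superscript $\alpha$ marks the quantities belonging to these bounds.*

**Proof.** Take a circuit $v$ of slope $\sigma$ with $\|A^Tv\|_1=W/2$, and let

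$$u_i^\alpha=-l_i^\alpha=(1-\alpha)|a_i^Tv|+\frac{\alpha W}{2m}.$$

The total width is $W$ and $0\in\mathrm{int}(P^\alpha)$. The sets $P^\alpha$ lie in a common compact set, and $P^\alpha$ contains $(1-\alpha)tv$ whenever $|t|\le1$.

Suppose that points $x^\alpha\in P^\alpha$ converge to $x$ along a sequence $\alpha\to0$. Then $|a_i^Tx|\le|a_i^Tv|$ for all $i$, so $x=tv$ with $|t|\le1$. Along this sequence,

$$\lambda c^Tx^\alpha+\sum_{i=1}^m\sqrt{(u_i^\alpha)^2-(a_i^Tx^\alpha)^2}\ \longrightarrow\ \frac W2\big(\lambda\sigma t+\sqrt{1-t^2}\big).$$

The right side has the unique maximizer $t_\lambda=1-\omega(\sigma\lambda)$. Comparison with the feasible points $(1-\alpha)t_\lambda v$ shows that $x^\alpha(\lambda)\to t_\lambda v$. Similarly, $c^Tx^{*\alpha}\ge(1-\alpha)c^Tv$ shows that $x^{*\alpha}\to v$. Both limits in the statement follow. □

We can now prove the main theorem.

**Theorem 2.5**

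*(a) Suppose that $\mathrm{int}(P_F)\ne\emptyset$ and $c^Tx_P\le r_0$. Both conditions hold if $0<G\le w/2$. Then*

$$\delta\,\|A^T(x^*-x_c)\|_1\ \le\ z^*-c^Tx_c\ \le\ \frac{\kappa W}{\kappa W+w}\,G.$$

*In particular, for every fixed $l_0<z^*$, the center converges to the optimal solution $x^*$ as $u_0\to\infty$.*

*(b) For any given $A,c,W,w$, statement (a) becomes false if the coefficient $\delta$ is increased or the factor $\kappa W/(\kappa W+w)$ is decreased.*

*(c) Fix $A,c$ and positive numbers $W,w,G$. Bounds $l,u,l_0,u_0$ with these values and with $\mathrm{int}(P_F)\ne\emptyset$ exist if and only if $G<w+W\max\Sigma$. In that case, taking the supremum over all such bounds,*

$$\sup\,(z^*-c^Tx_c)=\frac W2\,\Psi(\bar\lambda),$$

*where $\bar\lambda$ is the unique real root of $W\Psi(\lambda)+w\,\omega(\lambda)=2G$.*

**Proof.** (a) With $t=s/\sqrt{1+s^2}$ we have $s^2\omega(s)=t^2/(1+t)$. Hence

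$$s^2\omega(s)\ \text{ increases from }0\text{ to }\tfrac12\text{ on }[0,\infty).\tag{8}$$

By Lemma 2.1, $x_c=x(\lambda)$ with $\lambda\ge0$. If $\sigma\ge1$, then $\sigma\omega(\sigma\lambda)\le\sigma\omega(\lambda)$. If $\sigma<1$, then $\sigma\omega(\sigma\lambda)\le\omega(\lambda)/\sigma$, by (8) when $\lambda>0$ and trivially when $\lambda=0$. Thus $\Psi(\lambda)\le\kappa\,\omega(\lambda)$. Lemma 2.3 and (4) give

$$g(\lambda)\le\frac{\kappa W}2\,\omega(\lambda)=\frac{\kappa W}{w}\,\big(G-g(\lambda)\big),$$

which rearranges to the right inequality. The left inequality is part of Lemma 2.3. Convergence follows because $\|A^T\cdot\|_1$ is a norm.

(b) Fix $\sigma\in\Sigma$ and $\lambda\ge0$. For the bounds of Lemma 2.4, choose $l_0=c^Tx^\alpha(\lambda)-\frac w2\omega(\lambda)$ and $u_0=l_0+w$. By Lemma 2.1, the hypotheses of (a) hold and $x_c=x^\alpha(\lambda)$. As $\alpha\to0$,

$$\frac{g^\alpha(\lambda)}{G^\alpha-g^\alpha(\lambda)}\ \longrightarrow\ \frac Ww\cdot\frac{\sigma\,\omega(\sigma\lambda)}{\omega(\lambda)}.$$

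The last quotient equals $\sigma$ at $\lambda=0$, and by (8) it tends to $1/\sigma$ as $\lambda\to\infty$. It can therefore be made arbitrarily close to $\kappa$, which proves that the factor is sharp. For $\sigma=\delta$, Lemma 2.4 shows that the ratio of the gap to $\|A^T(x^*-x_c)\|_1$ tends to $\delta$.

(c) The function $W\Psi+w\omega$ is continuous and decreases strictly from $2(w+W\max\Sigma)$ to $0$. So $\bar\lambda$ exists exactly when $G<w+W\max\Sigma$.

Given admissible bounds, let $\lambda$ solve (4). Lemma 2.3 gives $2G\le W\Psi(\lambda)+w\omega(\lambda)$. Hence $\bar\lambda$ exists, $\bar\lambda\ge\lambda$, and

$$g(\lambda)=G-\frac w2\,\omega(\lambda)\le G-\frac w2\,\omega(\bar\lambda)=\frac W2\,\Psi(\bar\lambda).$$

Conversely, suppose that $\bar\lambda$ exists, and choose $\sigma$ attaining the maximum in $\Psi(\bar\lambda)$. Use the bounds of Lemma 2.4 with $l_0=z^{*\alpha}-G$ and $u_0=l_0+w$. The continuous functions $g^\alpha+\frac w2\omega$ converge pointwise to a strictly decreasing function whose value at $\bar\lambda$ is $G$. Thus (4) has a root $\lambda^\alpha$ for small $\alpha$, and $\lambda^\alpha\to\bar\lambda$. By Lemma 2.1 these bounds are admissible, and their gaps $G-\frac w2\omega(\lambda^\alpha)$ tend to $\frac W2\Psi(\bar\lambda)$. □

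The number $\kappa$ is large when some circuit has a small positive slope. The following estimate does not involve $A$ or $c$ except through $G$.

**Corollary 2.6** *Let $\gamma:=\big(\frac{\sqrt5-1}2\big)^{5/2}=0.3002\ldots$. If $0<G<w/2$, then*

$$z^*-c^Tx_c\le\gamma\,W\,\frac{\sqrt{G(w-G)}}{w-2G}.$$

*No smaller constant is valid for all programs.*

**Proof.** By (4), $\omega(\lambda)<2G/w$, and therefore

$$\lambda>\rho(1-2G/w)=\frac{w-2G}{2\sqrt{G(w-G)}}>0.\tag{9}$$

By (7), $\chi$ has its maximum $\gamma$ at $p=(3-\sqrt5)/2$. Since $s\,\omega(s)=\chi(\omega(s))$, we get $\Psi(\lambda)\le\gamma/\lambda$. The bound now follows from Lemma 2.3 and (9).

For sharpness, choose $s_0>0$ with $s_0\omega(s_0)=\gamma$. Take $A=I$, $u_i=-l_i=W/(2n)$ and $c_i=s_0/\lambda$ for all $i$. Then (3) gives $g(\lambda)=\gamma W/(2\lambda)$. Fix $G$ and, for large $\lambda$, define $w$ by (4). By (8), $w\sim4G\lambda^2$ as $\lambda\to\infty$, so the ratio of the two sides of the bound tends to $1$. □

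We turn from the worst case to a fixed program. Let $J$ be the active set of $x^*$. As noted above, these constraints are active on all of $X^*$. Replacing $(a_i,l_i,u_i)$ by $(-a_i,-u_i,-l_i)$ does not change $s_i$, so we may assume that $a_i^Tx=u_i$ on $X^*$ for $i\in J$. Let $A_J$ consist of the corresponding columns.

The theorem of Goldman and Tucker [5] states that a solvable linear program has an optimal primal-dual pair in which, for each inequality, exactly one of the slack and the multiplier is positive. It follows that

$$Y:=\{y\in R^J:\ A_Jy=c,\ y>0\}$$

is nonempty. It is bounded, since $\sum_{i\in J}y_i(u_i-a_i^Tx_P)=z^*-c^Tx_P$ on $Y$. Hence the strictly convex problem

$$K:=\min_{y\in Y}\ \sum_{i\in J}\frac{u_i-l_i}{y_i}\tag{10}$$

has a unique solution $y^*$. Extended by zeros outside $J$, it is a dual optimal solution strictly complementary to $x^*$.

**Theorem 2.7** *For a fixed program (LP) there is a vector $\xi$ with $c^T\xi=K$ such that, as $G/w\to0$ with $G,w>0$,*

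$$x^*-x_c=\frac{G}{K+w}\Big(\xi+O\big(\sqrt{G/w}\big)\Big),\tag{11}$$

*and the optimal weights of (FP) satisfy*

$$\frac{d_i\,(a_i^Tx_c-r_i)}{d_0\,(r_0-c^Tx_c)}=y_i^*+O\big(\sqrt{G/w}\big),\qquad i=1,\dots,m.\tag{12}$$

*The implied constants depend only on (LP). For fixed $l_0<z^*$, the center extends to an analytic function of $w^{-1/2}$ near $0$, and $u_0(z^*-c^Tx_c)\to K(z^*-l_0)>0$ as $u_0\to\infty$.*

**Proof.** We rescale the vanishing slacks and apply the implicit function theorem, a device known from the study of the logarithmic central path (see, for example, [6]).

Let $L$ be the null space of $A_J^T$, and let $\Pi$ be the orthogonal projection onto $L$. Note that $c\in L^\perp$. The function $\phi:=\sum_{i\in\{1,\dots,m\}\setminus J}\sqrt{s_i}$ is analytic near $x^*$. Its Hessian there is negative definite on $L$, since $A$ has rank $n$. For scalars $y>0$ and $\mu$, put

$$\Omega(y,\mu):=\frac1{\sqrt{y^2+\mu^2}\,\big(\sqrt{y^2+\mu^2}+y\big)}.$$

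This function is analytic, $\Omega(y,0)=1/(2y^2)$, and $\omega(y/\mu)=\mu^2\Omega(y,\mu)$ for $\mu>0$.

Consider the following square system in $(\zeta,\eta,y)\in L\times L^\perp\times R^J$, in which $x$ stands for $x^*+\zeta-\frac{\mu^2}4\eta$:

$$\begin{aligned}\Pi\nabla\phi(x)&=0,\\ A_Jy-\mu(I-\Pi)\nabla\phi(x)-c&=0,\\ a_i^T\eta-4h_i\Omega(y_i,\mu)&=0,\qquad i\in J.\end{aligned}\tag{13}$$

The Lagrange condition for (10) provides $\eta^*\in L^\perp$ with $a_i^T\eta^*=2h_i/(y_i^*)^2$ for $i\in J$. In particular,

$$c^T\eta^*=\sum_{i\in J}y_i^*\,a_i^T\eta^*=K.$$

For small $\zeta\in L$, the point $x^*+\zeta$ lies in $X^*$, where $\Phi=\phi$. Hence $\Pi\nabla\phi(x^*)=0$, and $(0,\eta^*,y^*)$ solves (13) at $\mu=0$. The Jacobian at this solution is

$$(\dot\zeta,\dot\eta,\dot y)\mapsto\big(\Pi\nabla^2\phi(x^*)\dot\zeta,\ A_J\dot y,\ A_J^T\dot\eta+E\dot y\big),\qquad E=\mathrm{diag}\big(4h_i/(y_i^*)^3\big).$$

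Suppose that the image vanishes. The first block gives $\dot\zeta=0$. Multiplying the third block by $\dot y^T$ and using the second gives $\dot y^TE\dot y=0$, so $\dot y=0$. Then $\dot\eta\in L\cap L^\perp=\{0\}$. Thus the Jacobian is nonsingular, and (13) has an analytic solution near $\mu=0$.

For small $\mu>0$, the last equations of (13) say that $\tau_i(x)=1-\omega(y_i/\mu)$ for $i\in J$. Hence $x\in\mathrm{int}(P)$, and $\rho(\tau_i(x))=y_i/\mu$ for $i\in J$. The first two equations then give (3) with $\lambda=1/\mu$, so $x=x(1/\mu)$. Differentiating the first equation at $\mu=0$ gives $\zeta'(0)=0$. Therefore

$$x(1/\mu)=x^*-\frac{\mu^2}4\big(\xi+O(\mu)\big),\qquad\xi:=\eta^*-2\zeta''(0),\qquad c^T\xi=K.\tag{14}$$

Now let $1/\mu$ be the root of (4). By (9), $\mu=O(\sqrt{G/w})$. Equations (4) and (14) give

$$G=\frac{\mu^2}4\big(K+O(\mu)\big)+\frac{w\mu^2}2\,\Omega(1,\mu)=\frac{\mu^2}4\,(K+w)\big(1+O(\mu)\big),$$

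uniformly in $w$. Substitution in (14) proves (11).

By Lemma 2.1, the left side of (12) equals $\mu\,\rho(\tau_i(x_c))$. This is $y_i(\mu)=y_i^*+O(\mu)$ for $i\in J$, and it is $O(\mu)$ otherwise. This proves (12).

Finally, for fixed $G$, equation (4) can be written as

$$w^{-1/2}=\mu\,\sqrt{\frac{\Omega(1,\mu)}{2\,(G-g(1/\mu))}}.$$

The right side extends analytically to $\mu=0$, where it vanishes and has a nonzero derivative. So $\mu$, and with it $x_c$, is analytic in $w^{-1/2}$. The last limit in the statement follows from (11). □

Thus, for fixed $l_0<z^*$, the error has order exactly $1/u_0$ on every program, both in objective value and in distance to $x^*$.

## 3 A sliding objective algorithm with inexact centers

The modified algorithm of [9] accepts the $k$-th feasible inner iterate in its $k$-th major iteration. It is shown there to reach an $\varepsilon$-solution, that is, a feasible point with gap at most $\varepsilon$, but no iteration bound is given. We use a computable acceptance test instead. For weights $d>0$ of (FP) with $x_c(d)\in\mathrm{int}(P_F)$, define the *imbalance*

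$$\theta(d):=\frac{\max_{0\le i\le m}\beta_i}{\min_{0\le i\le m}\beta_i},\qquad\beta_i:=d_i\sqrt{s_i(x_c(d))}.$$

By Lemma 2.1, the optimal weights have imbalance $1$.

**Algorithm 3.1**

- Initialization. Choose $\theta\ge1$, $l_0^0<z^*$ and $u_0\ge2z^*-l_0^0$. The objective value of any interior point can serve as $l_0^0$, and any upper bound on $z^*$ can be used to choose $u_0$.

- For $k=0,1,\dots$, do

  (1) For (FP) with bounds $l_0^k$ and $u_0$, find $d^k>0$ such that $x_c^k:=x_c(d^k)$ is interior and $\theta(d^k)\le\theta$.

  (2) Set $l_0^{k+1}:=c^Tx_c^k$. □

If $\theta>1$, any inner method converging to the optimal weights, such as the Newton-scaling method of [10], completes step (1) in finitely many steps.

**Theorem 3.1** *Let $G_k:=z^*-l_0^k$ and $q:=u_0-z^*$. For every $k\geq 0$,*

$$0<G_{k+1}\le\frac{\theta^2\kappa W}{\theta^2\kappa W+q}\,G_k.$$

*Hence, for $0<\varepsilon<G_0$, an $\varepsilon$-solution is obtained within*

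$$\left\lceil\frac{\ln(G_0/\varepsilon)}{\ln\big(1+q/(\theta^2\kappa W)\big)}\right\rceil$$

*major iterations. If $\theta=1$, then $x_c^k\to x^*$ and $G_{k+1}/G_k\to K/(K+q)$.*

**Proof.** Since the iterates are interior, the bounds $l_0^k$ increase and stay below $z^*$. With $w_k:=u_0-l_0^k$, we thus have $0<G_k\le w_k/2$ and $w_k>q>0$.

Fix $k$, and put $d=d^k$ and $x=x_c^k$. The equation $\sum_{i=0}^md_i(a_i^Tx-r_i)a_i=0$, which defines $x$, is equivalent to

$$\sum_{i=1}^m\rho(\tau_i(x))\,\frac{\beta_i}{\beta_0}\,a_i=-\rho(\tau_0(x))\,c.$$

Multiply $(a_i,l_i,u_i)$ by $\beta_i/\beta_0\in[1/\theta,\theta]$ for $i=1,\dots,m$. This leaves $P$, the functions $\tau_i$ and the circuits unchanged. By (3) and Lemma 2.1, $x$ is the exact weighted center of the scaled system (FP).

The scaled total width is at most $\theta W$. Each slope changes by a factor in $[1/\theta,\theta]$, so the scaled $\kappa$ is at most $\theta\kappa$. Theorem 2.5(a) now gives the contraction, and the iteration bound follows.

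If $\theta=1$, the scaling is trivial and each $x_c^k$ is an exact center. Since $G_k\to0$ and $w_k\to q$, the last two assertions follow from (11). □

This quantifies the observation in [10] that a stronger pull saves major iterations. With exact centers the asymptotic ratio is $K/(K+q)$, which decreases strictly with $q$.

## 4 Implementation remarks and an example

**(1) The choice of $u_0$.** By Theorem 2.5(a), a single center is an $\varepsilon$-solution once $w\ge G\max\{2,\kappa W/\varepsilon\}$. It is suggested in [9] that a pulled center be used to find a starting vertex for the simplex method. For integer data, an explicit pull makes that vertex optimal.

**Corollary 4.1** *Let $A,c,l,u$ be integral, and let $\Delta$ bound the absolute values of the $n\times n$ subdeterminants of $[c,A]$. Then $\kappa\le m\Delta$. If $G>0$ and $w\ge m\Delta^3WG$, every vertex of $P$ with objective value at least $c^Tx_c$ is optimal.*

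**Proof.** The columns orthogonal to a circuit $v$ have rank $n-1$. Let $M$ consist of $n-1$ independent ones. After a positive scaling of $v$, we have $a^Tv=\pm\det[a,M]$ for all $a\in R^n$. If $c^Tv>0$, it follows that $1\le c^Tv\le\Delta$ and $1\le\|A^Tv\|_1\le m\Delta$. Thus $\kappa\le m\Delta$.

The hypothesis on $w$ implies $w\ge2G$, so (1) gives $z^*-c^Tx_c<\kappa WG/w\le\Delta^{-2}$. By Cramer's rule, objective values of vertices are fractions with denominators at most $\Delta$. Two different values therefore differ by at least $\Delta^{-2}$. □

Such a vertex is reached from $x_c$ by the usual purification in at most $n$ moves. Each move keeps the active constraints active and does not decrease the objective.

**(2) A degenerate example.** Consider

$$\max\ 2x_1+2x_2,\qquad|x_1|\le1,\quad|x_2|\le1,\quad|x_1+x_2|\le2.$$

Three constraints are active at the unique solution $x^*=(1,1)$, so this point is not regular. Up to scaling, the circuits are $(1,0)$, $(0,1)$ and $(1,-1)$. Hence $\Sigma=\{1\}$, $\delta=\kappa=1$ and $W=8$.

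Equation (3) is solved by $x(\lambda)=(1-\omega(\lambda))\,x^*$, so $g(\lambda)=4\omega(\lambda)$. By (4),

$$\|A^T(x^*-x_c)\|_1=z^*-c^Tx_c=\frac8{8+w}\,G$$

whenever $\mathrm{int}(P_F)\neq\emptyset$. Both inequalities in (1) are thus equalities. Problem (10) has $y^*=(1,1,1)$ and $K=8$, in agreement with Theorem 2.7.

Now relax the third constraint to $|x_1+x_2|\le2+\alpha$. For every $\alpha>0$ the solution is regular and $K=2$. Yet for fixed $l_0$ and $u_0$, the gap tends to $8G/(8+w)$ as $\alpha\to0$. So the expansion (11) cannot be uniform in $l$ and $u$, even over regular programs, whereas Theorem 2.5 is uniform.

## 5 Conclusions

The question raised in [9] has a positive answer. If $P$ has an interior and $l_0<z^*$, pulling sends the weighted center to the maximizer of $\Phi$ on the optimal set, with no regularity assumption. The optimal weights also yield a strictly complementary dual solution in the limit. For each $A$ and $c$, the worst error at any finite pull is determined exactly by the slopes of the circuits. For a fixed program, the leading term of the gap is determined by the dual problem (10).

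The iteration bounds above count major iterations only. We have not bounded the number of Newton steps needed to compute each center, nor studied rounding errors when $u_0$ is large.
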